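\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[1]{\textup{($\mathcal C$.#1)}}

\title{Minimax rates under infill asymptotics for the Strauss point process on a bounded domain}
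\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strauss process is the basic model for repulsive point patterns. We consider it on a bounded open subset of $\RR^d$, $d\ge2$, with a fixed known radius, a repulsion parameter bounded away from zero and infinity, a fixed set of bounded covariates and an unknown intercept tending to infinity. We show that the expected number of points $\mu$ does not act as a sample size. In the minimax sense, the interaction parameter cannot be estimated faster than $\mu^{-(d-1)/(2d+2)}$, that is $\mu^{-1/6}$ in the plane. Moreover, the pseudo-likelihood has no maximum with probability bounded away from zero. When the domain is connected, its diameter exceeds the radius and the covariates are non-degenerate, the lower bound is attained by a new composite likelihood. Its adaptive lasso version also estimates the covariate effects at rate $\mu^{-1/2}$ and discards the non-informative covariates.
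\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
Nous \'etudions le processus de Strauss sur un ouvert born\'e de $\RR^d$, $d\ge2$, de rayon fixe et connu, de param\`etre de r\'epulsion dans un compact de $]0,\infty[$ et \`a covariables fixes et born\'ees, lorsque l'activit\'e, inconnue, tend vers l'infini. Si $\mu$ est le nombre moyen de points, l'erreur minimax sur le param\`etre d'interaction est au moins d'ordre $\mu^{-(d-1)/(2d+2)}$, et la probabilit\'e que la pseudo-vraisemblance n'ait pas de maximum ne tend pas vers z\'ero. Pour un domaine connexe de diam\`etre sup\'erieur au rayon et des covariables non d\'eg\'en\'er\'ees, une nouvelle vraisemblance composite atteint cette vitesse.
\end{abstract}

\section{Introduction}

Gibbs point processes describe patterns whose points interact, such as trees competing for light or cells in a tissue (see e.g.\ \citealp{baddeley2015}). They are usually specified by a log-linear conditional intensity made of an intercept, spatial covariates and an interaction term. The best known example is the Strauss process \citep{strauss1975,kelly1976}. Estimators of the parameters can be studied by enlarging the observation domain (increasing domain asymptotics), or by keeping it fixed and letting the intercept grow (infill asymptotics).

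The first framework is well documented for Gibbs models \citep{jensen1991,billiot2008,dereudre2017,ba2023}. The second has mostly been used for the intensity function \citep{choiruddin2021,lieshout2022,choiruddin2023}. \citet{cbc2023} bring the two together, and one of the extensions they propose is to allow infill asymptotics for the conditional intensity. Let $\mu_n$ be the expected number of points and $p_n$ the number of parameters. Under conditions on the score and the Hessian, their Theorem~2 gives the rate $\sqrt{p_n/\mu_n}$ for the regularized pseudo-likelihood estimator of all parameters, including the interaction. These conditions are not checked there for an interacting Gibbs model under infill.

This paper determines what can be achieved in that regime for the Strauss process, which is their example. We let the process live on a bounded open subset of $\RR^d$, $d\ge2$. The radius and the covariates are fixed, the repulsion stays bounded away from zero and infinity, and the intercept is unknown. We prove that no estimator of the interaction parameter converges uniformly faster than
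\[
\mu_n^{-\frac{d-1}{2(d+1)}},
\]
and that the maximum pseudo-likelihood estimator fails to exist with probability bounded away from zero. We then construct an estimator which attains this rate, for every connected domain of diameter larger than the radius and for non-degenerate covariates. Its adaptive lasso version has the root-$\mu_n$ and sparsity properties for the covariate effects. To our knowledge, neither the lower nor the upper bound was known.

Section~\ref{sec:model} presents the model and describes its typical patterns. Section~\ref{sec:lower} contains the negative results and Section~\ref{sec:upper} the new estimator. All proofs are in the appendices.

\section{The Strauss point process}\label{sec:model}

\subsection{Notation and conditional intensity}

We write $|A|$ for the volume of $A\subset\RR^d$, $\#\bx$ for the cardinality of a finite set $\bx$, and $B(u,r)$ for the closed ball with centre $u$ and radius $r$. Let $R>0$ be known. Two points are \emph{neighbours} if their distance is at most $R$. We let $s(u,\bx)=\#\{\bx\cap B(u,R)\}$, and $E(\bx)$ is the number of unordered pairs of distinct neighbours in $\bx$.

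Given a bounded set $S$ and covariates $\bz:S\to\RR^p$, $p\ge0$, the Strauss process $\bX$ on $S$ has a density proportional to
\[
\exp\Big\{\theta\,\#\bx+\bbeta^\top\sum_{u\in\bx}\bz(u)-\psi E(\bx)\Big\}
\]
with respect to the unit rate Poisson process on $S$. Its Papangelou conditional intensity is
\begin{equation}\label{eq:model}
\lambda(u,\bx)=\exp\{\theta+\bbeta^\top\bz(u)-\psi\,s(u,\bx)\},\qquad u\in S.
\end{equation}
With this sign convention, $\psi>0$ means repulsion. We put $N=\#\bX$.

\subsection{Infill setting}

Fix $0<\psi_-<\psi_+<\infty$ and $\bar\beta>0$. We assume the following throughout.
\begin{itemize}[leftmargin=3.2em]
\item[\cond1] $d\ge2$, $S$ is non-empty, bounded and open, and $\bz$ is bounded and measurable. None of $S,R,p,\bz$ depends on $n$.
\item[\cond2] At stage $n$, the true parameter belongs to
\[
\Theta_n=\big\{(\theta,\bbeta,\psi):\ \psi_-\le\psi\le\psi_+,\ \|\bbeta\|\le\bar\beta,\ |\theta-n\psi-\log n|\le\psi_++1\big\}.
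\]
\end{itemize}
The last constraint in \cond2 is only a way of indexing the intercept: given $\psi$, every large $\theta$ satisfies it for some large integer $n$. We write $\mu_n=\EE N$ and
\[
\kappa=\frac{d-1}{d+1}.
\]
Asymptotic statements hold along every sequence of true parameters in $\Theta_n$, hence uniformly. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $d,S,R,\bz,\psi_\pm,\bar\beta$ and on any quantity shown as a subscript.

\subsection{Clusters}

Let $k$ be the largest number of points of $S$ no two of which are neighbours.

\begin{definition}\label{def:clusters}
Given a finite $\bx\subset S$, take a point with the fewest neighbours (ties are broken lexicographically) and remove it together with its neighbours. Repeat on the remaining configuration until it is empty. The removed sets are the \emph{clusters} of $\bx$.
\end{definition}

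No two selected points are neighbours, so there are at most $k$ clusters. We add empty clusters if needed and label the clusters of $\bX$ in a uniformly random order as $\bX_1,\dots,\bX_k$. Let $N_i=\#\bX_i$, and let $\chi$ be the number of pairs of neighbours lying in different clusters. The next condition forces clusters to be in contact.
\begin{itemize}[leftmargin=3.2em]
\item[\cond3] $S$ is connected and its diameter is larger than $R$ (so that $k\ge2$).
\end{itemize}

\begin{theorem}\label{thm:structure}
Under \cond1--\cond2, the following properties hold.
\begin{enumerate}[(i)]
\item Clusters: $\mu_n=kn+O(n^\kappa)$ and $N_i-n=O_\P(1)$ for $i=1,\dots,k$. With probability tending to $1$, any two points of the same cluster are neighbours.
\item Contacts: $\EE\chi\le Cn^\kappa$. If \cond3 also holds, then $n^\kappa/\chi=O_\P(1)$.
\end{enumerate}
\end{theorem}

In particular, $n$ and $\mu_n$ can be exchanged in all rates below. The exponent has a simple heuristic explanation. A cap of depth $\eps$ of a ball of radius $R$ contains about $n\eps^{(d+1)/2}$ points, which is of order one for $\eps=n^{-2/(d+1)}$. Clusters thus interact through layers of this width, and these hold about $n\eps=n^\kappa$ points. Once the intercept is unknown, the information on $\psi$ comes from these points.

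The clustering of this repulsive model at high density is known in physics, where it is called the penetrable sphere model. We refer to \citet{likos1998} and, for rigorous results on ground states, to \citet{suto2011}. Definition~\ref{def:clusters} is the algorithm by which \citet{erdos1970} proved Tur\'an's theorem, applied to the complement graph, and we use its analysis by \citet{furedi2015}. The exponent $\kappa$ is familiar from random polytopes \citep{barany1988}. The closest probabilistic result we know is due to \citet{hollander2019}, who find a surface term with exponent $1/3$ for the critical droplet of the planar Widom--Rowlinson model. Their droplet is close to a disc. Here the shapes of the clusters are unknown, and our proofs do not need to identify them.

\section{Limits of statistical inference}\label{sec:lower}

\subsection{Minimax lower bounds}

In the next result, the infima are over all estimators based on $\bX$, possibly randomized and possibly using the value of $n$.

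\begin{theorem}\label{thm:lower}
Under \cond1--\cond2, there is $c>0$ such that the following bounds hold for all large $n$.
\begin{enumerate}[(i)]
\item Interaction: $\displaystyle\inf_{\hat\psi}\sup_{\Theta_n}\P\big(|\hat\psi-\psi|\ge c\,n^{-\kappa/2}\big)\ge1/4$.
\item Intercept: $\displaystyle\inf_{\hat\theta}\sup_{\Theta_n}\P\big(|\hat\theta-\theta|\ge c\,n^{1-\kappa/2}\big)\ge1/4$.
\item Covariates: $\displaystyle\inf_{\hat\beta_j}\sup_{\Theta_n}\P\big(|\hat\beta_j-\beta_j|\ge c\,n^{-1/2}\big)\ge1/4$ for $j=1,\dots,p$.
\end{enumerate}
\end{theorem}

Parts (i)--(ii) are proved with $\bbeta=0$ known, so sparsity assumptions cannot help. They remain true if only a part of $S$ is observed. The bound in (ii) diverges, which rules out uniformly consistent estimation of the whole parameter vector. It is essential that $\theta$ is unknown: otherwise $k(\theta-\log N)/N$ estimates $\psi$ at rate $1/n$, by Theorem~\ref{thm:structure}. A related confounding of temperature and external field occurs in dense Ising models \citep{ghosal2020}.

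Theorem~\ref{thm:lower} does not contradict Theorem~2 of \citet{cbc2023}, which is conditional. It shows that the conclusion of that theorem cannot be obtained along all sequences in $\Theta_n$, whichever criterion or penalty is used.

\subsection{Pseudo-likelihood}

For a Borel set $D\subseteq S$, the log-pseudo-likelihood and its adaptive lasso version, with unpenalized intercept, are
\begin{align*}
\ell_\lambda(\theta,\bbeta,\psi)&=\sum_{u\in\bX\cap D}\log\lambda(u,\bX\setminus u)-\int_D\lambda(u,\bX)\,\dd u,\\
Q_\lambda(\theta,\bbeta,\psi)&=\frac1{\mu_n}\ell_\lambda(\theta,\bbeta,\psi)-\tau_{n,0}|\psi|-\sum_{j=1}^p\tau_{n,j}|\beta_j|,
\end{align*}
where the $\tau_{n,j}$ are non-negative and may be stochastic. Usually $D$ is $S$ or an eroded window.

\begin{theorem}\label{thm:pl}
Assume \cond1--\cond2 and that $D\supseteq S\cap B(u_0,R)$ for some $u_0\in S$. There is $c>0$ such that, for all large $n$, with probability at least $c$, the function $Q_\lambda$ is unbounded above for all tuning parameters with $\tau_{n,0}\le1/(4k)$. In particular, $\ell_\lambda$ has no maximum on this event.
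\end{theorem}

The reason is that, with probability bounded away from zero, all clusters have exactly $n$ points. Most data points then have $n-1$ neighbours, whereas every location of $S$ has at least $n$. The pseudo-likelihood interprets this gap as infinitely strong repulsion. This suggests removing the pairs inside a cluster from the criterion.

\section{Inference based on clusters}\label{sec:upper}

\subsection{Setting and additional notation}

Let $s_i(u)=s(u,\bX\setminus\bX_i)$ count the neighbours of $u$ outside the $i$-th cluster. We define
\begin{equation}\label{eq:li}
\ell_i(\bbeta,\psi)=\sum_{u\in\bX_i}\{\bbeta^\top\bz(u)-\psi s_i(u)\}-N_i\log\int_S\exp\{\bbeta^\top\bz(u)-\psi s_i(u)\}\,\dd u .
\end{equation}
We will see that $\ell_i$ is asymptotically the log-likelihood of $\bX_i$ given its size and the other clusters. This is in the spirit of the coding method of \citet{besag1974}, with blocks determined by the data. Let $\mathcal I$ be either $\{1,\dots,k\}$ or $\{1\}$, the latter meaning one cluster chosen at random. We let $(\hat\bbeta,\hat\psi)$ maximize over $\RR^{p+1}$ the concave function
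\begin{equation}\label{eq:Q}
Q(\bbeta,\psi)=\frac1N\sum_{i\in\mathcal I}\ell_i(\bbeta,\psi)-\sum_{j=1}^p\tau_{n,j}|\beta_j|,
\end{equation}
and we set $\hat\theta=\hat\psi N/k+\log N$. These estimators do not use $n$, $\psi_\pm$ or $\bar\beta$.

\subsection{Asymptotic results for the adaptive lasso}

We need two more conditions.
\begin{itemize}[leftmargin=3.2em]
\item[\cond4] For all $\bb\in\RR^p\setminus\{0\}$ and $a\in\RR$, the set $\{u\in S:\bb^\top\bz(u)=a\}$ has volume zero.
\item[\cond5] Let $a_n=\max\{\tau_{n,j}:\beta_j\ne0\}$ and $b_n=\min\{\tau_{n,j}:\beta_j=0\}$, with $\max\emptyset=0$ and $\min\emptyset=\infty$. Then $a_n\sqrt{\mu_n}=o_\P(1)$ and $1/(b_n\sqrt{\mu_n})=o_\P(1)$.
\end{itemize}
Condition \cond4 is void when $p=0$. It makes $\bbeta$ identifiable on whichever region a cluster occupies. It holds for real-analytic covariates on a connected $S$ if $1,z_1,\dots,z_p$ are linearly independent, but it excludes piecewise constant ones. Condition \cond5 is the tuning condition of \citet{cbc2023} for fixed $p$.

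\begin{theorem}\label{thm:upper}
Assume \cond1--\cond4 and the first part of \cond5. With probability tending to $1$, \eqref{eq:Q} has a unique maximizer, and the following properties hold.
\begin{enumerate}[(i)]
\item Rates: $\hat\psi-\psi=O_\P(\mu_n^{-\kappa/2})$, $\hat\theta-\theta=O_\P(\mu_n^{1-\kappa/2})$ and $\hat\bbeta-\bbeta=O_\P(\mu_n^{-1/2})$.
\item Sparsity: under the whole of \cond5, $\P(\hat\beta_j=0\text{ for all $j$ such that }\beta_j=0)\to1$.
\item Asymptotic normality: if $\mathcal I=\{1\}$, then
\[
\Big\{\sum_{u\in\bX_1}s_1(u)^2\Big\}^{1/2}(\hat\psi-\psi)\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

Under \cond1--\cond4, the three bounds of Theorem~\ref{thm:lower} are therefore the exact minimax rates, with no logarithmic factor. For $\psi$ the rate is $\mu_n^{-1/6}$ when $d=2$ and $\mu_n^{-1/4}$ when $d=3$. No smoothness of the boundary of $S$ or of the covariates is required.

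Part (i) applies to the unregularized estimator $\check\bbeta$, for which all $\tau_{n,j}=0$. Hence the weights $\tau_{n,j}=N^{-3/4}/|\check\beta_j|$, of the type proposed by \citet{zou2006}, satisfy \cond5 when the non-zero coefficients are bounded away from zero.

\subsection{Implementation and scope}

Up to an additive constant, \eqref{eq:li} is the Poisson log-likelihood of $\bX_i$ with covariates $\bz$ and $-s_i$, maximized over an intercept specific to that cluster. Once the clusters are computed, \eqref{eq:Q} can thus be handled with the Berman--Turner approximation and software for penalized generalized linear models \citep{baddeley2015}. Theorem~\ref{thm:upper} concerns exact integrals, and we do not study the quadrature error.

The model can also be viewed as a process on $\RR^d$ observed in $S$, as in \citet{cbc2023}. Replace $\theta$ by $\theta\mathbf 1(u\in S)$ in \eqref{eq:model}, put $\bz=0$ outside $S$, and take any Gibbs process on $\RR^d$ with this conditional intensity. Condition on its points outside $S^+=S\oplus B(0,R)$ and integrate out those in $S^+\setminus S$. This multiplies the unnormalized Strauss density on $S$ by a factor between $e^{-|S^+\setminus S|}$ and $1$. The law of the pattern in $S$ therefore has a density in $[c,C]$ with respect to that of $\bX$. So Theorem~\ref{thm:lower} (with a smaller constant than $1/4$), Theorem~\ref{thm:pl} and Theorem~\ref{thm:upper}(i)--(ii) carry over. We do not treat an activity diverging on the whole of $\RR^d$, a radius or a repulsion vanishing with $n$, or the case $d=1$.

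\appendix

\section{Geometric lemmas}\label{app:geom}

Write $d_Y(u)$ for the distance from $u$ to a set $Y$. The \emph{hull} $H(Y)$ of $Y\subset S$ is $S$ minus the union of all open balls of radius $R/2$ which miss $Y$. It contains $Y$ and increases with $Y$. An open ball of radius $\rho\ge R/2$ which misses $Y$ is a union of such balls, so it misses $H(Y)$. Applying this twice gives
\begin{equation}\label{eq:hull}
\operatorname{dist}(Y,Y')\ge\rho\ge R/2\quad\Longrightarrow\quad\operatorname{dist}\{H(Y),H(Y')\}\ge\rho .
\end{equation}

In the next lemma, (i) is due to \citet{kneser1951}, and (ii) adapts the polytope approximation of \citet{dudley1974} to unions of balls. For (iii) we use the theorem of \citet{bronshtein1976}: for $d\ge2$, the non-empty compact convex subsets of a fixed ball of $\RR^d$ have a $\delta$-net in the Hausdorff distance whose cardinality is at most $\exp(C\delta^{-(d-1)/2})$.

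\begin{lemma}\label{lem:geom}
Let $0<\delta\le R/2$.
\begin{enumerate}[(i)]
\item For $Y\subset S$ and $R/16\le r\le r'\le2R$, we have $|\{r\le d_Y\le r'\}|\le C(r'-r)$.
\item Every finite $Y\subset S$ has a subset $Y'$ with $\#Y'\le C\delta^{-(d-1)/2}$ such that $d_Y(u)\le R-\delta$ implies $d_{Y'}(u)\le R$.
\item There is a family $\mathcal G_\delta$ of Borel subsets of $S$, with $\log\#\mathcal G_\delta\le C\delta^{-(d-1)/2}$, such that every hull $H$ is contained in some $G\in\mathcal G_\delta$ with $|G\setminus H|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v(r)=|\{d_Y<r\}|$. If $Y$ is finite, contracting each Voronoi cell towards its centre by the factor $r/r'$ gives $v(r')\le(r'/r)^dv(r)$ for $0<r\le r'$. This extends to any $Y$ by exhausting a countable dense subset. As $S$ is bounded, $v$ is Lipschitz on compact subsets of $(0,\infty)$, uniformly in $Y$.

(ii) Put $r=R-\delta$ and $\eta=\sqrt{r\delta}/4\le r/4$. Call $(y,\xi)$ admissible if $y\in Y$, $\|\xi\|=1$ and the open ball with centre $y+r\xi/2$ and radius $r/2$ misses $Y$, that is
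\begin{equation}\label{eq:adm}
r\,\xi^\top(v-y)\le\|v-y\|^2\qquad\text{for all }v\in Y.
\end{equation}
The point $w=y+r\xi/4$ then satisfies $d_Y(w)=r/4$. For two admissible pairs, \eqref{eq:adm} gives $r(\xi-\xi')^\top(y-y')\ge-2\|y-y'\|^2$. Expanding $\|w-w'\|^2$, we deduce
\begin{equation}\label{eq:lip}
\|\xi-\xi'\|\le4\|w-w'\|/r,\qquad\text{hence}\qquad\|y-y'\|\le2\|w-w'\|.
\end{equation}
Choose a maximal family of admissible pairs whose points $w$ are more than $\eta$ apart. The balls $B(w,\eta/2)$ are disjoint and lie in $\{|d_Y-r/4|\le\eta/2\}$, so by (i) the family has at most $C\eta^{1-d}$ members. Let $Y'$ consist of their points $y$ and of an $r/2$-net of $Y$ of bounded size.

Let $\rho=d_Y(u)\le r$. If $\rho\le r/2$, the net contains a point within $r$ of $u$. Otherwise $u=y+\rho\xi$ with $(y,\xi)$ admissible, and some chosen pair has $\|w-w'\|\le\eta$. By \eqref{eq:adm}--\eqref{eq:lip},
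\[
\|u-y'\|^2=\rho^2+2\rho\,\xi'^\top(y-y')+2\rho(\xi-\xi')^\top(y-y')+\|y-y'\|^2\le r^2+28\eta^2\le R^2 .
\]

(iii) Cover $S\oplus B(0,R/2)$ by finitely many fixed balls $B(o_l,R/4)$. Then $H=\bigcap_lH_l$, where $H_l$ is $S$ minus a union of open balls of radius $R/2$ centred in $B(o_l,R/4)$. It suffices to treat each $H_l$ and to intersect the resulting sets. The case of an empty union is covered by $G=S$.

Consider the inversion $\iota(u)=(u-o_l)/\|u-o_l\|^2$. For $\|a\|\le R/4$, $u\ne o_l$ and $w=\iota(u)$,
\[
\|u-o_l-a\|\ge R/2\quad\Longleftrightarrow\quad(R^2/4-\|a\|^2)\|w\|^2+2a^\top w\le1 .
\]
The right-hand side defines a closed ball which contains $0$ and is contained in $B(0,4/R)$. Hence $H_l=S\cap\iota^{-1}(K)$ for a non-empty compact convex set $K\subset B(0,4/R)$. Take $K'$ within $\delta$ of $K$ in Bronshtein's net, and let $G=S\cap\iota^{-1}\{K'\oplus B(0,\delta)\}\supset H_l$. The Jacobian of $\iota$ is $\|u-o_l\|^{-2d}\ge c$ in absolute value on $S$. Therefore $|G\setminus H_l|\le C|\{K\oplus B(0,2\delta)\}\setminus K|\le C\delta$, by Steiner's formula.
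\end{proof}

A \emph{colouring} is a $k$-tuple $(\bx_1,\dots,\bx_k)$ of disjoint finite subsets of $S$. As for clusters, $\chi$ denotes its number of pairs of neighbours with different colours.

\begin{lemma}\label{lem:removal}
For any colouring and $0<\delta\le R/2$, one can delete at most $C\{\chi\,\delta^{-(d-1)/2}\}^{1/2}$ points so that remaining points of different colours are more than $R-\delta$ apart.
\end{lemma}

\begin{proof}
Assume $\chi>0$ and let $t>0$. First delete the points having more than $t$ neighbours of other colours. There are at most $2\chi/t$ of them. Let $Y_i$ be what remains of colour $i$, and let $Y_i'$ be given by Lemma~\ref{lem:geom}(ii). For each $i$, delete the points of other colours having a neighbour in $Y_i'$. This removes at most $Ct\delta^{-(d-1)/2}$ points, among them all points of other colours within $R-\delta$ of $Y_i$. Take $t^2=\chi\,\delta^{(d-1)/2}$.
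\end{proof}

\section{The main estimate}\label{app:main}

Let $\nu$ be the measure on $S$ with density $\exp\{\theta-n\psi-\log n+\bbeta^\top\bz(u)\}$. This density lies in $[c,C]$ by \cond1--\cond2. Put $\bar\nu=\nu/\nu(S)$ and
\[
V=\sup\prod_{i=1}^k\bar\nu(A_i),
\]
where the supremum is over Borel sets $A_1,\dots,A_k\subset S$ such that no point of $A_i$ has a neighbour in $A_j$, $j\neq i$. Since $S$ is open, $c\le V\le1$. If Borel sets $A_i\subset S$ are only at mutual distances at least $R-\delta$, with $0<\delta\le R/2$, then
\begin{equation}\label{eq:V}
\prod_i\bar\nu(A_i)\le V+C\delta .
\end{equation}
Indeed, by Lemma~\ref{lem:geom}(i), the points of $A_i$ within $R$ of $\bigcup_{j\ne i}A_j$ have volume at most $C\delta$, and we may discard them.

For $\bn=(n_1,\dots,n_k)$ and $a>0$, let $\phi_a(\bn)=\EE\,e^{-a\chi}$, where colour $i$ has $n_i$ points and all points are independent with law $\bar\nu$. Restricting to the event that each colour $i$ falls in $A_i$ gives
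\begin{equation}\label{eq:philow}
\phi_a(\bn)\ge V^{\max_in_i}.
\end{equation}
The next result says that this bound is sharp up to a surface term. Its proof covers all colourings by a small family of sets, in the spirit of the container method \citep{kleitman1982}. Working at all scales at once avoids a logarithmic loss.

\begin{proposition}\label{prop:main}
For every $a>0$ and $m\ge1$, $\phi_a(m,\dots,m)\le V^m\exp(C_am^\kappa)$.
\end{proposition}

\begin{proof}
Let $\eps=m^{-2/(d+1)}$, so that $m\eps=\eps^{-(d-1)/2}=m^\kappa$. Choose $J\ge1$ with $\eps/4<2^{-J}\le\eps/2$, and put $\delta_j=2^{j-J}R$ for $0\le j\le J$. Define weights $\omega_0,\dots,\omega_J>0$ by $\sum_{l\ge j}\omega_l=4^{-j}$.

Fix a colouring. For $j<J$, let $\br_j$ be the set deleted in Lemma~\ref{lem:removal} with $\delta=\delta_j$, and let $\br_j^*=\br_j\cup\dots\cup\br_{J-1}$. The hulls $H_{ij}=H(\bx_i\setminus\br_j^*)$ increase with $j$. By \eqref{eq:hull} and \eqref{eq:V}, $\prod_i\bar\nu(H_{ij})\le V+C\delta_j$. Choose $G_{ij}\in\mathcal G_{\delta_j}$ containing $H_{ij}$ as in Lemma~\ref{lem:geom}(iii), put $G_{iJ}=S$, and define
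\[
g_i=\sum_{j=0}^J\omega_j\mathbf 1_{G_{ij}},\qquad i=1,\dots,k.
\]
Let $\mathcal F$ be the set of all tuples $(g_1,\dots,g_k)$ obtained in this way as the colouring varies. We record three facts.

First, since $d\ge2$,
\begin{equation}\label{eq:f1}
\log\#\mathcal F\le C\sum_{j<J}\delta_j^{-(d-1)/2}\le Cm^\kappa .
\end{equation}

Second, take indices $j_1,\dots,j_k$ with maximum $j$. If $j<J$, then $\bar\nu(G_{ij_i})\le\bar\nu(H_{ij})+C\delta_j$ for every $i$, so $\prod_i\bar\nu(G_{ij_i})\le V+C\delta_j$. This last bound is trivial if $j=J$. Averaging with the weights $\prod_i\omega_{j_i}$, and using $\delta_j\le\sum_i\delta_{j_i}$, gives
\begin{equation}\label{eq:f2}
\prod_i\int g_i\,\dd\bar\nu\le V+Ck\sum_j\omega_j\delta_j\le V+C\eps .
\end{equation}

Third, for $u\in\bx_i$ let $j(u)$ be the number of $j<J$ with $u\in\br_j^*$. Then $u\in G_{ij}$ for all $j\ge j(u)$, so $g_i(u)\ge4^{-j(u)}$. By Lemma~\ref{lem:removal},
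\[
\sum_uj(u)\le\sum_{l<J}(l+1)\,\#\br_l\le C\sqrt{\chi m^\kappa}\sum_{l\ge0}(l+1)2^{-l(d-1)/4}\le\frac{a\chi+C_am^\kappa}{\log4}.
\]
Hence every colouring satisfies
\[
e^{-a\chi}\le e^{C_am^\kappa}\sum_{(g_1,\dots,g_k)\in\mathcal F}\ \prod_{i=1}^k\prod_{u\in\bx_i}g_i(u).
\]
The family $\mathcal F$ is not random. Taking expectations and using \eqref{eq:f1}--\eqref{eq:f2} gives $\phi_a(m,\dots,m)\le e^{C_am^\kappa}(V+C\eps)^m$. We conclude because $V\ge c$ and $m\eps=m^\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

\subsection{Energy bounds}

Let $\Lambda$ be the measure on finite configurations given by $(n\nu)^{\otimes m}/m!$ on those with $m$ points. Integrating against $\Lambda^{\otimes k}$ is the same as summing over the colourings of a configuration and then integrating against $\Lambda$. Put $q(m)=(m-n)(m-n-1)/2$, which for integers $m$ satisfies
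\begin{equation}\label{eq:q}
q(m)\ge\max(0,\ n-m,\ |m-n|-1).
\end{equation}
For a configuration $\bx$, and for a colouring with sizes $n_i=\#\bx_i$, define
\[
W(\bx)=E(\bx)-n\,\#\bx+\frac{kn(n+1)}2,\qquad U(\bx_1,\dots,\bx_k)=\sum_iq(n_i)+\chi .
\]
Let $Z(a)=\int e^{-aW}\dd\Lambda$ and $\tilde Z(a)=\int e^{-aU}\dd\Lambda^{\otimes k}$. The law of $\bX$ is $e^{-\psi W}\Lambda/Z(\psi)$. We compare it with
\[
\tilde\P=e^{-\psi U}\Lambda^{\otimes k}/\tilde Z(\psi),
\]
a continuum Potts model \citep{georgii1996} with extra weights on the numbers of points.

For any colouring of $\bx$, $U-W$ is the number of pairs of the same colour which are not neighbours. In particular $W\le U$. For the reverse direction we follow \citet{furedi2015}. Colour $\bx$ by its clusters, in their order of removal. Each point of $\bx_i$ has at least $n_i-1$ neighbours among the other points of $\bx_i\cup\dots\cup\bx_k$. Summing over all points gives $2\{E(\bx)-\chi\}+\chi\ge\sum_in_i(n_i-1)$. For the colouring by clusters, we thus have
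\begin{equation}\label{eq:furedi}
W\ge\sum_iq(n_i)+\chi/2\ge U/2\ge0 .
\end{equation}
It follows that $Z(a)\le\tilde Z(a/2)$.

Let $Z_0=[\{n\nu(S)\}^n/n!]^kV^n$. Configurations with exactly $n$ points in each of the sets $A_i$ in the definition of $V$, and no others, have $U=W=0$. So $Z(a)\ge Z_0$ and $\tilde Z(a)\ge Z_0$. On the other hand,
\begin{equation}\label{eq:sum}
\tilde Z(a)=\sum_{\bn}\phi_a(\bn)\prod_i\frac{\{n\nu(S)\}^{n_i}}{n_i!}e^{-aq(n_i)} .
\end{equation}
The function $\phi_a$ is non-increasing in each argument and at most $1$. Proposition~\ref{prop:main} with $m=\min(n,n_1,\dots,n_k)$ therefore gives $\phi_a(\bn)\le V^{n-\sum_i|n_i-n|}e^{C_an^\kappa}$, the case $m=0$ being trivial. Since $n^{n_i}/n_i!\le n^n/n!$,
\[
\tilde Z(a)\le Z_0e^{C_an^\kappa}\Big\{\sum_{j\in\mathbb Z}C^{|j|}e^{-aj(j-1)/2}\Big\}^k\le Z_0e^{C_an^\kappa}.
\]
Both $Z(\psi/2)/Z(\psi)$ and $\tilde Z(\psi/2)/\tilde Z(\psi)$ are at most $\tilde Z(\psi_-/4)/Z_0$. With Jensen's inequality, we obtain
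\begin{equation}\label{eq:energy}
\EE\,e^{\psi W/2}\le e^{Cn^\kappa},\qquad\tilde\EE\,e^{\psi U/2}\le e^{Cn^\kappa},\qquad\EE W\le Cn^\kappa,\qquad\tilde\EE U\le Cn^\kappa .
\end{equation}
By \eqref{eq:q} and \eqref{eq:furedi}, $|N-kn|\le W+k$ and $\chi\le2W$. This proves $\mu_n=kn+O(n^\kappa)$ and $\EE\chi\le Cn^\kappa$.

\subsection{Reduction to the Potts model}

A point of a colouring is \emph{free} if it has no neighbour of another colour. The colouring is \emph{regular} if each colour has a free point.

\begin{lemma}\label{lem:potts}
In a regular colouring, any two points of the same colour are neighbours. The clusters of $\bX$ form a regular colouring with probability tending to $1$, and the total variation distance between the law of $(\bX_1,\dots,\bX_k)$ and $\tilde\P$ tends to $0$.
\end{lemma}

\begin{proof}
Two non-neighbours of the same colour, together with a free point of each other colour, would give $k+1$ points no two of which are neighbours. This proves the first claim, so $W=U$ for regular colourings.

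Apply Definition~\ref{def:clusters} to a configuration having a regular colouring. If the remaining points form a union of colours, the selected point has no neighbour in another remaining colour, since otherwise a free point of its colour would have fewer neighbours. Hence exactly one colour is removed at each step. The regular colourings of this configuration are thus the $k!$ labellings of its clusters. It follows that the law of $(\bX_1,\dots,\bX_k)$ and $\tilde\P$ coincide after conditioning on regularity.

If $U<n$, then \eqref{eq:q} gives $n_i>\chi$ for all $i$, and the colouring is regular. By \eqref{eq:furedi} and \eqref{eq:energy}, the event $\{U\ge n\}$ has probability tending to $0$ under both laws.
\end{proof}

For statements in probability or in distribution, we may therefore assume that $(\bX_1,\dots,\bX_k)$ has law $\tilde\P$. We do so in the rest of this appendix. Let $\mathcal A_i$ be the $\sigma$-field generated by $N_i$ and the $\bX_j$, $j\ne i$. Given $\mathcal A_i$, the points of $\bX_i$ are independent, with density
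\begin{equation}\label{eq:fi}
f_i(u)\propto\exp\{\bbeta^\top\bz(u)-\psi s_i(u)\},\qquad u\in S .
\end{equation}
Put $F_i=\{u\in S:s_i(u)=0\}$ and $\pi_i=\int_{S\setminus F_i}f_i$.

\begin{lemma}\label{lem:sizes}
We have $N_i-n=O_\P(1)$, and $\tilde\P(N_1=\dots=N_k=n)\ge c$ for large $n$. Moreover, $\tilde\P(|F_i|\ge c_0)\to1$ for some constant $c_0>0$.
\end{lemma}

\begin{proof}
Let $\mathcal B=[n/2,3n/2]^k$. By \eqref{eq:q} and \eqref{eq:energy}, with probability tending to $1$ the vector of sizes is in $\mathcal B$ and $\chi\le n/4$. On $\mathcal B$, \eqref{eq:philow} gives $\phi_\psi(\bn)\ge V^{3n/2}$.

Integrating out colour $i$ gives $\phi_\psi(\bn)=\EE(GT^{n_i})$, where $G,T\in(0,1]$ are functions of the other colours. So $\log\phi_\psi$ is convex in $n_i$ and non-positive at $n_i=0$. For $\bn\in\mathcal B$, its increment from $n_i$ to $n_i+1$ thus lies between $n_i^{-1}\log\phi_\psi(\bn)\ge3\log V$ and $0$. Comparing the terms of \eqref{eq:sum}, we get for $\bn\in\mathcal B$
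\[
\tilde\P(N_i=n_i\text{ for all }i)\le\tilde\P(N_i=n\text{ for all }i)\prod_iC^{|n_i-n|}e^{-\psi_-q(n_i)} .
\]
The product depends only on the differences $n_i-n$ and is summable over $\mathbb Z^k$. This proves the first two claims.

If $\bn\in\mathcal B$ and $\chi\le n/4$, at least $n/4$ points of colour $i$ lie in $F_i$, a set determined by the other colours. A union bound over these points gives, for $0<t<1$,
\[
\tilde\P\{\bar\nu(F_i)\le t,\ \chi\le n/4\mid N_j=n_j\text{ for all }j\}\le V^{-3n/2}\,2^{3n/2}\,t^{n/4}.
\]
This tends to $0$ if $t$ is a small enough constant.
\end{proof}

\subsection{The contact layer}

\begin{lemma}\label{lem:layer}
Assume \cond3 and let $\eps=n^{-2/(d+1)}$. Then $\eps/\pi_i=O_\P(1)$.
\end{lemma}

\begin{proof}
Let $Y=\bX\setminus\bX_i$. With probability tending to $1$, $Y\ne\emptyset$ and $|F_i|\ge c_0$. Steps 1 and 2 are deterministic on this event. The map $y\mapsto|S\cap B(y,R)|$ is continuous and positive on the closure of $S$. After decreasing $c_0$, we therefore also have $|S\setminus F_i|\ge c_0$.

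\emph{Step 1: an outer layer.} Since $S$ is open and connected, we can fix a connected finite union $S'$ of open balls, with closure in $S$, such that $|S\setminus S'|\le c_0/4$. The Poincar\'e inequality $\inf_a\int|g-a|\le C\int\|\nabla g\|$ holds on each ball, hence on $S'$ by chaining. By Lemma~\ref{lem:geom}(i), we can fix a constant $r\in(0,R]$ such that $S'\oplus B(0,r)\subset S$ and $|\{R\le d_Y\le R+r\}|\le c_0/4$. Take $n$ so large that $\eps\le r/2$. The $\eps^{-1}$-Lipschitz function
\[
g=\min\{1,(d_Y-R-r+\eps)_+/\eps\}
\]
takes each of the values $0$ and $1$ on a subset of $S'$ of volume at least $c_0/2$. By the Poincar\'e inequality, the set $\Sigma^+=S'\cap\{R+r-\eps<d_Y<R+r\}$ has volume at least $c\eps$.

\emph{Step 2: an inner layer.} Almost every $x\in\Sigma^+$ has a unique nearest point $y$ in $Y$. Write $x=y+(\rho+r)\xi$ with $\|\xi\|=1$ and $R-\eps<\rho<R$, and map $x$ to $u=y+\rho\xi\in S$. This map preserves the open Voronoi cells, is injective, and has Jacobian $\{\rho/(\rho+r)\}^{d-1}\ge3^{1-d}$. Its image $\Sigma$ thus satisfies $|\Sigma|\ge c_1\eps$ for a constant $c_1>0$, and $s_i\ge1$ on $\Sigma$.

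Let $v\in Y$ be a neighbour of $u$. The inequalities $\|v-x\|\ge\rho+r$ and $\|v-u\|\le R$ give
\[
2\xi^\top(v-y)\le\frac{\|v-y\|^2}{\rho+r}\qquad\text{and}\qquad\|v-y\|^2-2\rho\,\xi^\top(v-y)\le2R\eps .
\]
Together they imply $\|v-y\|^2\le4R^2\eps/r$. So all neighbours of $u$ in $Y$ lie in
\[
\Gamma(u,y)=\{v:\ R-\eps\le\|v-u\|\le R,\ \|v-y\|^2\le4R^2\eps/r\},
\]
a set of volume at most $C\eps^{(d+1)/2}=C/n$.

\emph{Step 3: few neighbours.} Let $h(u,v,Y)$ be the indicator that $R-\eps<d_Y(u)<R$, that $u$ has a unique nearest point $y$ in $Y$, and that $v\in\Gamma(u,y)$. By Lemma~\ref{lem:geom}(i), $\iint h(u,v,Y)\,\dd v\,\dd u\le C\eps/n$ for every finite $Y\subset S$. By Step 2,
\[
\int_\Sigma\{s_i(u)-1\}\,\dd u\le\Xi:=\sum_{v\in Y}\int_Sh(u,v,Y\setminus v)\,\dd u .
\]
Since $q(m+1)-q(m)=m-n$, the conditional intensity of colour $j$ under $\tilde\P$ is at most $Cne^{-\psi(N_j-n)}$. The Georgii--Nguyen--Zessin formula, applied to each colour $j\neq i$, gives for every $L>0$
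\[
\tilde\EE\big[\Xi\,\mathbf 1\{\min\nolimits_jN_j\ge n-L\}\big]\le C_L\,n\cdot\eps/n=C_L\eps .
\]
With Lemma~\ref{lem:sizes}, this shows that $\Xi=O_\P(\eps)$. If $K$ is a positive integer and $\Xi\le Kc_1\eps/2$, then $1\le s_i\le K$ on a subset of $\Sigma$ of volume at least $c_1\eps/2$. In that case $\pi_i\ge ce^{-\psi_+K}\eps$ by \eqref{eq:fi}. Taking $K$ large proves the lemma.
\end{proof}

Given $\mathcal A_i$, the number $\#(\bX_i\setminus F_i)$ is binomial with parameters $N_i$ and $\pi_i$. Under \cond3 its mean tends to infinity in probability, so it equals $N_i\pi_i\{1+o_\P(1)\}$. It is also at most $\chi=O_\P(n^\kappa)$. Since $n\eps=n^\kappa$, we conclude that
\begin{equation}\label{eq:pi}
n^\kappa/\chi=O_\P(1)\qquad\text{and}\qquad\pi_i=o_\P(1).
\end{equation}
With Lemmas~\ref{lem:potts} and~\ref{lem:sizes}, this completes the proof of Theorem~\ref{thm:structure}. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:pl}}

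\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Consider an exponential family $\P_t$ with density proportional to $e^{tT}$, where $t$ ranges over a closed interval of length $l>0$ on which $|\EE_tT|\le M$. Cut the interval into $J=\lceil2\sqrt{lM}\rceil$ equal parts. For one of them, say $[t,t']$, we have $\EE_{t'}T-\EE_tT\le2M/J$. The two Kullback--Leibler divergences between $\P_t$ and $\P_{t'}$ add up to
\[
(t'-t)(\EE_{t'}T-\EE_tT)\le2lM/J^2\le1/2 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. No estimator can be at distance less than $l/(2J)$ from both $t$ and $t'$. Under one of the two laws, its error is therefore at least $l/(2J)$ with probability at least $1/4$.

For (i), take $\bbeta=0$ and $\theta=n\psi+\log n$, with $\psi\in[\psi_-,\psi_+]$. The measure $\Lambda$ is then fixed, and we have such a family with $t=\psi$ and $T=-W$. By \eqref{eq:furedi} and \eqref{eq:energy}, we may take $M=Cn^\kappa$. Part (ii) follows because $\psi=(\theta-\log n)/n$ on this family. For (iii), fix $\psi$ and $\theta=n\psi+\log n$, and let $t=\beta_j$ range over $[0,\bar\beta]$, the other coefficients being zero. Then $T=\sum_{u\in\bX}z_j(u)$, and we may take $M=Cn$.
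\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
By \eqref{eq:energy} and Lemmas~\ref{lem:potts} and~\ref{lem:sizes}, for large $n$ the following event has probability at least $c$: the clusters form a regular colouring, all $N_i$ equal $n$, and $\chi\le n/8$. We claim that on this event
\begin{equation}\label{eq:gap}
s(u,\bX)\ge n\qquad\text{for every }u\in S .
\end{equation}
If $u$ is a neighbour of all free points of two colours, then $s(u,\bX)\ge2(n-\chi)\ge n$. Otherwise there is $i$ such that each colour $j\ne i$ has a free point $v_j$ which is not a neighbour of $u$. If some $v\in\bX_i$ were not a neighbour of $u$, then $u$, $v$ and the $v_j$ would be $k+1$ points no two of which are neighbours. Hence $\bX_i\subset B(u,R)$, which proves \eqref{eq:gap}.

Evaluate the criterion at $(\theta,\bbeta,\psi)=(nt,0,t)$ with $t>0$. By \eqref{eq:gap}, $\lambda(u,\bX)\le1$ on $S$ and $\#(\bX\cap D)\ge s(u_0,\bX)\ge n$. For $u\in\bX_i$ we have $s(u,\bX\setminus u)=n-1+s_i(u)$, so $\log\lambda(u,\bX\setminus u)=t\{1-s_i(u)\}$. Therefore
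\[
\ell_\lambda(nt,0,t)\ge t(n-2\chi)-|D|\ge3nt/4-|D| .
\]
As $\mu_n\le2kn$ for large $n$, we get $Q_\lambda(nt,0,t)\ge t/(8k)-|D|/\mu_n$, which tends to infinity with $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Steps 1 and 2 control the score and the Hessian. They are carried out under $\tilde\P$, and their conclusions transfer to $\bX$ by Lemma~\ref{lem:potts}. Steps 3 and 4 are the usual argument for penalized likelihoods \citep{fan2001,cbc2023}, with a random norm.

We work on the event that $|F_i|\ge c_0$ and $n/2\le N_i\le3n/2$ for all $i$, whose probability tends to $1$. The normalizing constant in \eqref{eq:fi} then lies in $[c,C]$. Write $\bgamma=(\bbeta^\top,\psi)^\top$ for the true parameter, $\ell=\sum_{i\in\mathcal I}\ell_i$, and $\ell^{(1)}$ for the gradient. The negative Hessian $\bH_i(\bgamma')$ of $\ell_i$ is $N_i$ times the covariance matrix of $(\bz^\top,-s_i)^\top$ under the density \eqref{eq:fi} with parameter $\bgamma'$. Put $\bH_i=\bH_i(\bgamma)$, $\bH=\sum_{i\in\mathcal I}\bH_i$ and $\sigma_i^2=\int s_i^2f_i$. Since $\sigma_i^2\ge\pi_i$, Lemma~\ref{lem:layer} gives
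\begin{equation}\label{eq:sigma}
n^\kappa/(n\sigma_i^2)=O_\P(1).
\end{equation}

\emph{Step 1: information and score.} By \cond4, the boundedness of $\bz$ and compactness, $|\{u\in S:|\bb^\top\bz(u)-a_0|\le t\}|\to0$ as $t\to0$, uniformly over unit vectors $(a_0,\bb)$. Since $|F_i|\ge c_0$, it follows that
\[
\int_{F_i}(\bb^\top\bz-a_0)^2\ge c(\|\bb\|^2+a_0^2)\qquad\text{for all }(a_0,\bb).
\]
Let $a_0$ and $v$ be the mean and variance of $\bb^\top\bz-as_i$ under $f_i$. On $F_i$ we have $s_i=0$ and $f_i\ge c$, so $v\ge c(\|\bb\|^2+a_0^2)$. Then $a^2\sigma_i^2\le2v+2\int(\bb^\top\bz-a_0)^2f_i\le Cv$. Thus, for $\bh=(\bb^\top,a)^\top$,
\begin{equation}\label{eq:H}
\bh^\top\bH_i\bh\ge cn(\|\bb\|^2+a^2\sigma_i^2).
\end{equation}
Given $\mathcal A_i$, the vector $\ell_i^{(1)}(\bgamma)$ is centred with covariance matrix $\bH_i$. As $\bH\succeq\bH_i$,
\begin{equation}\label{eq:score}
\|\bH^{-1/2}\ell^{(1)}(\bgamma)\|\le\sum_{i\in\mathcal I}\|\bH_i^{-1/2}\ell_i^{(1)}(\bgamma)\|=O_\P(1).
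\end{equation}

\emph{Step 2: stability of the Hessian.} Let $\|\bgamma'-\bgamma\|\le(\log n)^{-2}$, and let $f_i'$ be the corresponding density. For a large constant $L$,
\begin{equation}\label{eq:tail}
(1+s_i)^4(f_i+f_i')\le Cn^{-2}\qquad\text{on }\{s_i>L\log n\},
\end{equation}
while $f_i'/f_i=1+O(1/\log n)$ on the rest of $S$. Let $T=\bb^\top\bz-as_i$ with $\|\bh\|=1$. The means of $T$ under $f_i$ and $f_i'$ are bounded by a constant $C$. Writing each variance as the minimum over $|a_0|\le C$ of the second moment of $T-a_0$, we get
\[
\bh^\top\bH_i(\bgamma')\bh=\{1+O(1/\log n)\}\,\bh^\top\bH_i\bh+O(1/n).
\]
By \eqref{eq:sigma}--\eqref{eq:H}, the smallest eigenvalue of $\bH_i$ has inverse $O_\P(n^{-\kappa})$. Hence, in operator norm,
\begin{equation}\label{eq:stab}
\sup_{\|\bgamma'-\bgamma\|\le(\log n)^{-2}}\Big\|\bH^{-1/2}\sum_{i\in\mathcal I}\bH_i(\bgamma')\,\bH^{-1/2}-\mathbf I\Big\|=o_\P(1).
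\end{equation}

\emph{Step 3: rates.} Fix $K>0$. With probability tending to $1$, the ellipsoid $\{\bh^\top\bH\bh\le K^2\}$ lies in the ball of radius $(\log n)^{-2}$. On its boundary, the penalty in $NQ$ decreases by at most $Na_n\sqrt p\,\|\bb\|\le CKa_n\sqrt n=o_\P(1)$. By Taylor's formula, \eqref{eq:score} and \eqref{eq:stab}, uniformly on this boundary,
\[
N\{Q(\bgamma+\bh)-Q(\bgamma)\}\le K\,\|\bH^{-1/2}\ell^{(1)}(\bgamma)\|-K^2/2+o_\P(1).
\]
For large $K$ and $n$, this is negative with probability as close to $1$ as we wish. The function $Q$ is strictly concave when $\bH$ is positive definite, because the densities \eqref{eq:fi} are equivalent for all parameters. It then has a unique maximizer $\hat\bgamma$, which lies inside the ellipsoid centred at $\bgamma$. So
\begin{equation}\label{eq:rate}
\|\bH^{1/2}(\hat\bgamma-\bgamma)\|=O_\P(1).
\end{equation}
The rates for $\hat\bbeta$ and $\hat\psi$ follow from \eqref{eq:sigma}--\eqref{eq:H}. Finally $N=kn+O_\P(1)$ gives $\hat\theta-\theta=n(\hat\psi-\psi)+O_\P(1)$. This proves (i).

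\emph{Step 4: sparsity.} By \eqref{eq:stab} and \eqref{eq:rate}, for each coordinate $j$,
\begin{equation}\label{eq:grad}
\{\ell^{(1)}(\hat\bgamma)\}_j=\{\ell^{(1)}(\bgamma)\}_j-\{\bH(\hat\bgamma-\bgamma)\}_j+o_\P(\bH_{jj}^{1/2}).
\end{equation}
The right-hand side is $O_\P(\bH_{jj}^{1/2})$ by the Cauchy--Schwarz inequality, and $\bH_{jj}\le Cn$ for $j\le p$. If $\beta_j=0$ and $\hat\beta_j\ne0$, the left-hand side has absolute value $N\tau_{n,j}\ge Nb_n$. By \cond5, this has probability tending to $0$, which proves (ii).

\emph{Step 5: asymptotic normality.} Let $\mathcal I=\{1\}$ and $m_1=\int s_1f_1$. By \eqref{eq:pi}, $m_1\le\sigma_1\sqrt{\pi_1}=o_\P(\sigma_1)$. The diagonal entry of $\bH$ for $\psi$ is therefore $N_1\sigma_1^2\{1+o_\P(1)\}$, and the other entries of its row are $o_\P(n\sigma_1)$. Since $\psi$ is not penalized, the left-hand side of \eqref{eq:grad} vanishes for this coordinate. With $\hat\bbeta-\bbeta=O_\P(n^{-1/2})$, we get
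\[
\sqrt{N_1}\,\sigma_1(\hat\psi-\psi)=-\frac1{\sqrt{N_1}\,\sigma_1}\sum_{u\in\bX_1}\{s_1(u)-m_1\}+o_\P(1).
\]
Given $\mathcal A_1$, the summands are independent and identically distributed. By \eqref{eq:tail} and \eqref{eq:sigma},
\[
\frac{\int s_1^4f_1}{N_1\sigma_1^4}\le\frac{(L\log n)^2}{N_1\sigma_1^2}+\frac C{n^3\sigma_1^4}=o_\P(1).
\]
Lyapunov's theorem, applied conditionally, shows that $\sqrt{N_1}\,\sigma_1(\hat\psi-\psi)$ converges in distribution to $\mathcal N(0,1)$. The same bound and Chebyshev's inequality give $\sum_{u\in\bX_1}s_1(u)^2=N_1\sigma_1^2\{1+o_\P(1)\}$. This proves (iii). \qed

\end{document}
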